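\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Po}{\mathit{Po}}
\newcommand{\Ne}{\mathit{Ne}}
\newcommand{\Next}{\bigcirc}
\newcommand{\Until}{\mathbin{\sqcup}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\AX}{\mathsf{AX}}
\newcommand{\AG}{\mathsf{AG}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\G}{\mathsf{G}}

\title{Possibilistic Computation Tree Logic with Bounded Operators:\\
Lower Bounds for Finite-Variable Axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}

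\begin{document}
\maketitle

\begin{abstract}
Possibilistic computation tree logic (PoCTL) describes branching systems whose transitions carry possibility degrees. Li axiomatized it over finitely-valued Kripke structures, bounded operators included, by schemes with at most three formula letters. We determine how far the restriction on values can be relaxed. We consider calculi whose rules are finitary, are closed under substitution, and preserve truth throughout a structure. Over arbitrary countable structures, no such calculus with a bounded number of letters per scheme is complete, even if it has infinitely many schemes. One deadline operator of horizon three already causes this: for every $m\ge2$, a valid formula with $m+7$ atoms and no other bounded operator needs a scheme with at least $m$ letters. When all horizons are available, incompleteness persists after any finite set of path modalities is added. Both lower bounds hold as soon as the set $V\supseteq\{0,1\}$ of permitted transition values contains a strictly increasing sequence with a rational limit. For every other such $V$, three letters suffice.

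\medskip\noindent
\emph{Keywords:} computation tree logic; possibility measure; bounded until; non-finite axiomatizability; lower bound.
\end{abstract}

\section{Introduction}

Computation tree logic (CTL) is a standard language for specifying reactive systems, and a short list of fixed-point principles generates all its laws \cite{EH}. Step-bounded operators add deadlines to the language \cite{EMSS}. Classically they need no new reasoning principle, since each unfolds into finitely many next-step operators.

PoCTL \cite{LLM} adapts CTL to possibilistic Kripke structures \cite{LL}. The possibility of a path is the infimum of its transition weights, and the possibility of an event is the supremum over its paths. Formulas compare these values with rational thresholds. Bounded until belongs to the basic syntax.

The closest earlier work is that of Li \cite{Li}. For structures with finitely many transition values, he proves decidability and gives a sound and weakly complete axiomatization, treating bounded operators by unfolding. Once a finite basis is chosen for the tautologies, each of his schemes has at most three formula letters. He also exhibits a formula that his system refutes but that holds in a countable structure. Thus his particular axioms do not extend to the general semantics. This leaves open whether other schemes could replace them.

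We show that they cannot. Call the largest number of letters in an axiom scheme or rule the \emph{width} of a calculus. Throughout, rules are finitary, are closed under substitution, and preserve truth throughout a structure, as modus ponens, necessitation and induction rules do. Let $V\supseteq\{0,1\}$ be the set of permitted weights, and suppose that some strictly increasing sequence in $V$ has a rational limit. Our main results are two lower bounds.
\begin{enumerate}
\item For every $m\ge2$ there is a valid formula with $O(m)$ symbols and $m+7$ atoms that no sound calculus of width below $m$ derives. Its only bounded operator has horizon three (Theorem~\ref{thm:deadline}). Taking the formula itself as an axiom is therefore optimal up to seven letters.
\item No sound calculus of finite width derives all valid PoCTL formulas, even if it may use finitely many additional path modalities of any kind. Here the underivable formulas use growing horizons, but only one threshold and no nested operators (Theorem~\ref{thm:extension}).
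\end{enumerate}
The hypothesis on $V$ is exact: when it fails, there is a sound and weakly complete calculus of width three (Theorem~\ref{thm:complete}). The lower bounds concern the language with bounded operators, and we claim none for the unbounded fragment.

As to related work, our proofs follow a familiar pattern, in which a structure refutes a valid formula but looks like a genuine model when only $k$ variables are available. See \cite{MSS} for Medvedev's logic, \cite{HKKM} for modal products, and \cite{AGHSW} for distance logics. Fern\'andez-Duque \cite{FD} proved non-finite axiomatizability for dynamic topological logic. Negative results that survive finite expansions of the signature have a precedent in algebraic logic \cite{Biro}. The obstruction found here is specific to unattained suprema. A state can assign possibility $r$ to a path event although the intermediate states of its witnesses assign less than $r$ to the remainder of that event. A derivation therefore cannot record its progress at those states. Our completeness proof, included to show that the hypothesis is exact, adapts the consistent types of Kozen and Parikh \cite{KP} and the ranks and cyclic scheduling of \cite{EH,Li}.

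Section~2 fixes the logic and the notion of calculus. Section~3 gives a criterion for underivability, and Section~4 applies it to obtain the lower bounds. Section~5 treats the remaining sets of weights, and Section~6 concludes.

\section{Preliminaries}

\subsection{Syntax and semantics of PoCTL}

Fix a countably infinite set $AP$ of atoms.

\begin{definition}[Structures and scales]
A \emph{possibilistic Kripke structure} (PKS) is a triple $M=(S,P,L)$. Here $S$ is countable and nonempty, $L:S\to2^{AP}$, and $P:S\times S\to[0,1]$ satisfies $\sup_{u'}P(u,u')=1$ for every $u$. A \emph{path} is an infinite sequence $u_0u_1\cdots$ with all $P(u_j,u_{j+1})>0$. Its \emph{possibility} is $\inf_jP(u_j,u_{j+1})$. The possibility of a set of paths is the supremum of the possibilities of its members, with $\sup\varnothing=0$.

A \emph{scale} is a set $V$ with $\{0,1\}\subseteq V\subseteq[0,1]$. A \emph{$V$-structure} is a PKS whose weights lie in $V$. A \emph{left limit} of $V$ is the limit of a strictly increasing sequence in $V$.
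\end{definition}

Formulas are evaluated at states, so we omit the initial distribution. A \emph{bound} is a condition $\ge t$ with $0<t\le1$, or $>t$ with $0\le t<1$, whose \emph{threshold} $t$ is rational. Bounds are denoted by $\beta,\gamma,\delta$.

\begin{definition}[PoCTL]
State formulas and path formulas are given by
\[
\Phi::=\true\mid p\mid\neg\Phi\mid\Phi\wedge\Phi\mid\Po_\beta(\varphi),
\qquad
\varphi::=\Next\Phi\mid\Phi\Until^{\le n}\Phi\mid\square^{\le n}\Phi,
\]
where $p\in AP$ and $n\in\mathbb N\cup\{\infty\}$. A path $u_0u_1\cdots$ satisfies
\begin{itemize}
\item $\Next\Phi$ if $u_1\models\Phi$;
\item $\Phi\Until^{\le n}\Psi$ if $u_j\models\Psi$ for some finite $j\le n$ and $u_i\models\Phi$ for all $i<j$;
\item $\square^{\le n}\Phi$ if $u_j\models\Phi$ for all finite $j\le n$.
\end{itemize}
We have $u\models\Po_\beta(\varphi)$ if the possibility of the set of paths from $u$ satisfying $\varphi$ satisfies $\beta$. The other clauses are classical. A formula is \emph{valid over $V$} if it holds at every state of every $V$-structure.
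\end{definition}

We omit the horizon $\infty$ and put $\lozenge^{\le n}\Phi=\true\Until^{\le n}\Phi$. These primitives are interdefinable with those of \cite{Li}. Interval conditions are Boolean combinations of bounds. Necessity is one minus the possibility of the complement, and the complement of $\Phi\Until^{\le n}\Psi$ is the union of $\square^{\le n}\neg\Psi$ and $\neg\Psi\Until^{\le n}(\neg\Phi\wedge\neg\Psi)$. Conversely, $\Po_{\ge t}(\square^{\le n}\Phi)$ is the negation of Li's deadline formula $\Ne_{>1-t}(\lozenge^{\le n}\neg\Phi)$.

The possibility of a finite union is the maximum of the possibilities of its parts. Hence, if every path from $u$ satisfying $\varphi$ satisfies one of $\varphi_1,\dots,\varphi_j$, then
\begin{equation}\label{eq:max}
u\models\Po_\beta(\varphi)\to\Po_\beta(\varphi_1)\vee\dots\vee\Po_\beta(\varphi_j).
\end{equation}
Every finite sequence of positive edges can be continued along edges of weight above $1/2$. Therefore
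\[
\AX\Phi:=\neg\Po_{>0}(\Next\neg\Phi),\qquad \AG\Phi:=\neg\Po_{>0}(\lozenge\neg\Phi)
\]
say that $\Phi$ holds at all successors, respectively all reachable states, along positive edges.

A \emph{path modality} of arity $d$ is an arbitrary set $O$ of infinite words over $\{0,1\}^d$. A path satisfies $O(\Phi_1,\dots,\Phi_d)$ if its sequence of truth vectors for $\Phi_1,\dots,\Phi_d$ belongs to $O$. The temporal operators above are examples. For a set $\mathcal O$ of modalities, $\mathrm{PoCTL}[\mathcal O]$ also allows the path formulas $O(\Phi_1,\dots,\Phi_d)$ with $O\in\mathcal O$.

\subsection{Calculi and their width}

\begin{definition}[Calculus]\label{def:calculus}
A \emph{rule} consists of finitely many premises and a conclusion, all of them state formulas. An \emph{axiom} is a rule without premises. The atoms of a rule serve as its schematic letters, and their number is its \emph{width}. A rule is \emph{sound over $V$} if, in every $V$-structure where its premises hold at all states, its conclusion holds at all states.

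A \emph{calculus} is any set of rules. It is sound if all its rules are, and its width is the supremum of their widths. A formula is \emph{derivable} if it is obtained by finitely many applications of substitution instances of the rules. The calculus is \emph{weakly complete over $V$} if it derives every formula valid over $V$.
\end{definition}

A calculus need not be finite or recursive. A scheme with threshold or horizon parameters and arbitrary numerical side conditions is a set of rules of bounded width. In particular, finitely many such schemes form a calculus of finite width. The system of \cite{Li}, with its definitional reductions read as axioms, has width three. The definitions relating its operators to ours, and the rules for replacing equivalents, also have width at most three. So the choice of primitives is immaterial from width three onward.

\section{Nonstandard models at a left limit}

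In Sections~3 and~4, $V$ is a scale with a rational left limit $r$. For example, take $r=1$ and either $V=[0,1]$ or $V=\{1\}\cup\{1-1/n:n\ge1\}$. We write $\E(\varphi)$ for $\Po_{\ge r}(\varphi)$. The present section applies to every language $\mathrm{PoCTL}[\mathcal O]$.

\subsection{Skeletons and tables}

\begin{definition}[Skeleton]
A \emph{skeleton} is a finite directed graph $G=(W,\to)$, labelled by sets of atoms, with distinct vertices $s$ and $z$. The root $s$ has no incoming edge. Every vertex has an edge to the sink $z$, and $z$ has no other successor.

A \emph{walk} is a finite sequence of vertices that starts at $s$, follows edges, and avoids $z$. A \emph{family} is a nonempty set of walks closed under nonempty prefixes.
\end{definition}

A \emph{query} is an expression $O(X_1,\dots,X_d)$, where $O$ is a modality of the language and $X_i\subseteq W$. An infinite path of $G$ satisfies the query if its sequence of membership vectors belongs to $O$. A walk $w$ \emph{answers} the query if $wz^\omega$ satisfies it. A \emph{table} is any set of queries. For a family $\Pi$, let $\Omega(\Pi)$ be the table of all queries answered by a member of $\Pi$.

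\begin{definition}[Truth under a table]\label{def:table}
Let $\Omega$ be a table. Formulas are evaluated at the vertices of $(G,\Omega)$, with the classical clauses for atoms and Boolean connectives. For $\Po_\beta(O(\Phi_1,\dots,\Phi_d))$, let $Q$ be the query obtained by replacing each $\Phi_i$ with its truth set. The formula holds at $y$ under the following condition.
\begin{enumerate}
\item[(a)] If the threshold of $\beta$ is below $r$: some infinite path from $y$ satisfies $Q$.
\item[(b)] If $\beta$ is $\ge r$ and $y=s$: $Q\in\Omega$.
\item[(c)] In all other cases: $yz^\omega$ satisfies $Q$.
\end{enumerate}
\end{definition}

\subsection{Realization of families}

The first lemma says that the walks of limiting possibility $r$ at the root can be prescribed freely.

\begin{lemma}[Realization]\label{lem:real}
Let $\Pi$ be a family in a skeleton $G$, and let $\Sigma$ be a finite set of formulas. There are a $V$-structure $M=(S,P,L)$ and a surjection $h:S\to W$ such that, for all $\Phi\in\Sigma$ and $u\in S$,
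\[
M,u\models\Phi\iff(G,\Omega(\Pi)),h(u)\models\Phi.
\]
\end{lemma}

\begin{proof}
We may assume that $\Sigma$ is closed under subformulas. Choose $0<r_0<r_1<\cdots$ in $V$ with limit $r$, such that $r_0$ exceeds every threshold below $r$ occurring in $\Sigma$.

The states are the vertices of $G$ together with the triples $(w,n,j)$, where $w=w_0\cdots w_\ell\in\Pi$, $n\ge1$ and $1\le j\le\ell$. Let $(w,n,0)$ denote $s$. Let $h$ be the identity on $W$, put $h(w,n,j)=w_j$, and give $u$ the label of $h(u)$. The positive weights are
\begin{align*}
P(u,z)&=1&&\text{for every state }u,\\
P(u,y)&=r_0&&\text{if }y\in W\setminus\{z\}\text{ and }h(u)\to y,\\
P((w,n,j-1),(w,n,j))&=r_n&&\text{for }1\le j\le\ell.
\end{align*}
This is a $V$-structure. We call the edges in the last line, for fixed $w$ and $n$, a \emph{chain}.

Argue by induction on formulas. In the only nontrivial case we have a bound $\beta$ and a query $Q$. By the induction hypothesis, a path from $u$ satisfies the path formula exactly when its image under $h$ satisfies $Q$. Let $F$ be the set of these paths.

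The map $h$ sends the paths from $u$ onto the infinite paths from $h(u)$, and every path of $M$ has possibility at least $r_0$. If the threshold of $\beta$ is below $r$, the possibility of $F$ therefore satisfies $\beta$ exactly when $F$ is nonempty. This is clause (a).

Now let the threshold be at least $r$. If $uz^\omega\in F$, both sides of the equivalence hold, since this path has possibility $1$ and $s\in\Pi$. Suppose $uz^\omega\notin F$. If $u\ne s$, the first edges of all paths in $F$ have weight at most one fixed $r_n<r$, so both sides fail. If $u=s$, then $F$ has possibility at most $r$, so both sides fail unless $\beta$ is $\ge r$.

It remains to treat $u=s$ and the bound $\ge r$. A path in $F$ of possibility above $r_0$ follows an initial part of a chain and then moves to $z$. Its image is $wz^\omega$ for some $w\in\Pi$, so $Q\in\Omega(\Pi)$. Conversely, if $w\in\Pi$ answers $Q$, then the chains for $w$ give members of $F$ of possibility $r_n$ for every $n\ge1$. Thus $F$ has possibility $r$.
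\end{proof}

\begin{example}[Failure of bounded unfolding]
Take the edges $s\to y\to g$, together with the edges to $z$. Let $p$ hold only at $g$, and let $\Pi=\{s,sy,syg\}$. Then $\E(\lozenge^{\le2}p)$ holds at $s$, whereas $p\vee\E(\Next\E(\lozenge^{\le1}p))$ fails there. By Lemma~\ref{lem:real}, the unfolding used in \cite{Li} is not valid over $V$.
\end{example}

\subsection{A criterion for underivability}

Fix a nonempty set $A\subseteq W\setminus\{s,z\}$ of vertices that all have the same successors. Given a partition $\mathcal C$ of $A$, call $X\subseteq W$ \emph{saturated} if $X\cap A$ is a union of blocks. A query is saturated if all its arguments are.

\begin{definition}[Local realizability]
A table $\Omega$ is \emph{$k$-realizable} if, for every partition of $A$ into at most $2^k$ blocks, there is a family $\Pi$ such that $\Omega$ and $\Omega(\Pi)$ contain the same saturated queries.
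\end{definition}

\begin{lemma}[Preservation]\label{lem:pres}
Suppose $\Omega$ is $k$-realizable. Every formula derivable in a calculus that is sound over $V$ and has width at most $k$ holds at all vertices of $(G,\Omega)$.
\end{lemma}

\begin{proof}
We use induction on derivations. Take a rule with letters among $p_1,\dots,p_k$ and a substitution $\sigma$ under which its premises hold throughout $(G,\Omega)$. Relabel $G$ so that $p_i$ holds exactly on the truth set of $\sigma(p_i)$, and call the result $G'$. The values of $p_1,\dots,p_k$ partition $A$ into at most $2^k$ blocks. Choose a family $\Pi$ for this partition.

We claim that, for every formula $\Phi$ in $p_1,\dots,p_k$, the truth set of $\sigma(\Phi)$ in $(G,\Omega)$ equals that of $\Phi$ in $(G',\Omega(\Pi))$, and that this set is saturated. Atoms and Boolean connectives are immediate. At a modal step, the two evaluations use the same saturated query. Clauses (a) and (c) do not mention the table, and clause (b) agrees by the choice of $\Pi$. For saturation, let $a,a'$ lie in one block. They have the same successors, so replacing the first vertex matches the paths from $a$ with those from $a'$. This preserves saturated queries and sends $az^\omega$ to $a'z^\omega$. Since neither vertex is $s$, the formula has the same value at both. The claim follows.

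Thus the premises of the rule hold throughout $(G',\Omega(\Pi))$. Apply Lemma~\ref{lem:real} to the premises and the conclusion. The premises hold throughout the resulting $V$-structure, and so does the conclusion, by soundness. Since $h$ is onto, the conclusion holds throughout $(G',\Omega(\Pi))$. By the claim, its $\sigma$-instance holds throughout $(G,\Omega)$.
\end{proof}

\section{Lower bounds on width}

\subsection{A single deadline operator}

Let $m\ge2$. We use seven \emph{sort} atoms $\mathsf s,\mathsf e,\mathsf a,\mathsf b,\mathsf c,\mathsf g,\mathsf z$ and atoms $x_1,\dots,x_m$. Let $\Gamma_m$ state that at most one sort atom holds and that
\begin{align*}
\mathsf s&\to\AX(\mathsf e\vee\mathsf a\vee\mathsf z),&
\mathsf e&\to\AX(\mathsf a\vee\mathsf z),\\
\mathsf a&\to\AX(\mathsf b\vee\mathsf z),&
\mathsf b&\to\textstyle\bigvee_{i=1}^m\bigl(x_i\wedge\AX((\mathsf c\wedge x_i)\vee\mathsf z)\bigr),\\
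\mathsf c&\to\AX(\mathsf a\vee\mathsf g\vee\mathsf z),&
\mathsf g\vee\mathsf z&\to\AX\,\mathsf z.
\end{align*}
Define the path formulas
\[
\varphi_i=\neg(\mathsf a\wedge x_i)\Until(\mathsf c\wedge x_i),
\qquad
\psi_i=\square^{\le3}\bigl(\mathsf s\vee\mathsf e\vee(x_i\wedge\neg\mathsf c)\bigr),
\]
and put
\[
\Theta_m=\bigl[\mathsf s\wedge\AG\,\Gamma_m\wedge\E(\lozenge\mathsf g)\bigr]\to
\Bigl[\E(\neg\mathsf e\Until\mathsf g)\vee\bigvee_{i=1}^m\bigl(\E(\varphi_i)\vee\E(\psi_i)\bigr)\Bigr].
\]
This formula has $O(m)$ symbols and $m+7$ atoms. Its only bounded operator is $\E(\square^{\le3}\,\cdot\,)$.

\begin{theorem}[Linear lower bound]\label{thm:deadline}
Let $r$ be a rational left limit of $V$, and let $m\ge2$. The formula $\Theta_m$ holds at every state of every PKS. No calculus for PoCTL that is sound over $V$ and has width less than $m$ derives it.
\end{theorem}

\begin{proof}
\emph{Step 1: validity.}
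Let $u_0\models\mathsf s\wedge\AG\,\Gamma_m$, and let $u_0u_1\cdots$ satisfy $\lozenge\mathsf g$ but not $\neg\mathsf e\Until\mathsf g$. Each state on this path has exactly one sort. The sort $\mathsf e$ occurs, and by $\Gamma_m$ it can occur only at $u_1$. No state of sort $\mathsf z$ precedes the state of sort $\mathsf g$. Hence, for some $i$,
\[
u_2\models\mathsf a,\qquad u_3\models\mathsf b\wedge x_i,\qquad u_4\models\mathsf c\wedge x_i.
\]
The path satisfies $\psi_i$ if $u_2\models x_i$, and $\varphi_i$ otherwise. Now apply \eqref{eq:max}.

\smallskip\noindent
\emph{Step 2: the skeleton and its table.}
The vertices are $s,e,g,z$, the vertices $b_i,c_i$ for $1\le i\le m$, and the members of
\[
A=\{a_I:\varnothing\ne I\subseteq\{1,\dots,m\}\}.
\]
Each vertex has the sort indicated by its name. The atom $x_i$ holds exactly at $b_i$, at $c_i$, and at those $a_I$ with $i\in I$. Besides the edges to $z$, the edges are, for all $I$ and $i$,
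\[
s\to e,\quad s\to a_I,\quad e\to a_I,\quad a_I\to b_i,\quad b_i\to c_i,\quad c_i\to a_I,\quad c_i\to g.
\]
All members of $A$ have the same successors. Put $N=|A|=2^m-1$.

A \emph{round} is a word $a_Ib_ic_i$ with $i\in I$. Let $\Pi_0$ consist of the nonempty prefixes of the walks
\[
s\rho_1\cdots\rho_j\quad(\rho_1,\dots,\rho_j\text{ rounds}),
\qquad\qquad
s\,e\,a_Ib_i\quad(i\notin I).
\]
Let $\Omega$ consist of $\Omega(\Pi_0)$ and the \emph{extra} queries
\[
X\Until^{\le n}Y\qquad\text{with }W\setminus\{g,z\}\subseteq X,\quad g\in Y,\quad 3N+2\le n\le\infty.
\]

\smallskip\noindent
\emph{Step 3: $\Theta_m$ fails at $s$ in $(G,\Omega)$.}
Clause (a) gives $\AG\,\Gamma_m$, and an extra query gives $\E(\lozenge\mathsf g)$. So the antecedent holds.

None of the queries in the consequent is extra. The first has $e\notin X$, that of $\varphi_i$ has $g\notin Y$, and that of $\psi_i$ is not an until query. Nor are they answered in $\Pi_0$. No member of $\Pi_0$ visits $g$. Every occurrence of $c_i$ in a member is preceded by some $a_I$ with $i\in I$, which excludes $\varphi_i$. Finally, for $w\in\Pi_0$, the first four vertices of $wz^\omega$ either include one of sort $\mathsf c$ or $\mathsf z$, or are $s\,e\,a_Ib_j$ with $j\notin I$. Both cases exclude every $\psi_i$.

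\smallskip\noindent
\emph{Step 4: $\Omega$ is $(m-1)$-realizable.}
Partition $A$ into at most $2^{m-1}<N$ blocks. Some block contains distinct vertices $a_I$ and $a_J$. Exchanging them if necessary, choose $i\in J\setminus I$. Let
\[
w^*=s\,e\,\rho_1\cdots\rho_N\,g,
\]
where $\rho_1=a_Jb_ic_i$ and the rounds $\rho_1,\dots,\rho_N$ use each member of $A$ once. The round that uses $a_{\{j\}}$ also uses $b_j$ and $c_j$. So $w^*$ visits every vertex except $z$, and it reaches $g$ at time $3N+2$.

Let $\Pi$ consist of $\Pi_0$ and the nonempty prefixes of $w^*$. Since $w^*$ answers every extra query, $\Omega\subseteq\Omega(\Pi)$. Conversely, suppose that a prefix $w$ of $w^*$ answers a saturated query $Q$. We show that $Q\in\Omega$.

If $w$ has at most four vertices, replacing $a_J$ by $a_I$ gives a member of $\Pi_0$ that answers $Q$. Otherwise $w$ begins with $s\,e\,\rho_1$, and there are four cases.
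\begin{itemize}
\item $Q$ is $\Next X$, or $\square^{\le n}X$ with $n\le3$. By saturation, $s\,e\,a_Ib_i\in\Pi_0$ answers $Q$.
\item $Q$ is $\square^{\le n}X$ with $4\le n<\infty$. Then $X$ contains $s$ and the vertices of $\rho_1$, so $s\rho_1^n\in\Pi_0$ answers $Q$.
\item $Q$ is $\square X$. Then $s,z\in X$, so the walk $s$ answers $Q$.
\item $Q$ is $X\Until^{\le n}Y$. Let $y$ be the first vertex of $wz^\omega$ in $Y$. If $y\in\{s,z\}$, the walk $s$ answers $Q$. If $y=e$, the walk $se$ does. If $y=g$, then $w=w^*$ and $Q$ is extra. For any other $y$, cut $w$ after the first occurrence of $y$ and delete $e$. This gives a member of $\Pi_0$ that reaches $y$ through $X$ one step earlier.
\end{itemize}
Thus $\Omega$ is $(m-1)$-realizable. Lemma~\ref{lem:pres} and Step 3 complete the proof.
\end{proof}

The single axiom $\Theta_m$ is a sound calculus. So the least width needed to derive $\Theta_m$ lies between $m$ and $m+7$.

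\subsection{Extensions by finitely many modalities}

One might try to restore completeness by adding operators that retain more information about a path. The next formulas rule this out for every finite set of path modalities.

For $N\ge2$, take distinct complete conjunctions of literals $\alpha_1,\dots,\alpha_N$ over $\lceil\log_2N\rceil$ atoms, and one further atom $\mathsf g$. Put
\[
\Lambda_N=\E(\lozenge^{\le N-1}\mathsf g)\to\bigvee_{i=1}^N\E(\neg\alpha_i\Until\mathsf g).
\]
This formula uses only possibility until operators, so it belongs to the basic grammar of \cite{LLM,Li}.

\begin{theorem}[Finite extensions]\label{thm:extension}
Let $r$ be a rational left limit of $V$. Every $\Lambda_N$ holds at every state of every PKS. For each finite set $\mathcal O$ of path modalities there is an integer $\mu\ge1$ with the following property. If $N\ge2^k\mu+2$, then no calculus for $\mathrm{PoCTL}[\mathcal O]$ that is sound over $V$ and has width at most $k$ derives $\Lambda_N$. For $\mathcal O=\varnothing$ one may take $\mu=1$.
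\end{theorem}

\begin{proof}
\emph{Step 1: validity.}
If a path reaches $\mathsf g$ by time $N-1$, then at most $N-1$ states precede that moment. The $\alpha_i$ are pairwise contradictory, so some $\alpha_i$ holds at none of these states. Apply \eqref{eq:max}.

\smallskip\noindent
\emph{Step 2: choice of $\mu$.}
Take $O\in\mathcal O$ of arity $d$, a set $B\subseteq\{0,1\}^d$, and $\xi_1,\xi_2,\xi_3\in\{0,1\}^d$. Define $D(O,B,\xi_1,\xi_2,\xi_3)\subseteq\mathbb N\times\mathbb N^B$ as follows. It contains $(\ell,(n_\eta)_{\eta\in B})$ if there is a word $v\in B^*$ such that
\begin{itemize}
\item $|v|\ge\ell$ and each $\eta\in B$ occurs at least $n_\eta$ times in $v$;
\item $\xi_1v\,\xi_2\,\xi_3^\omega\in O$.
\end{itemize}
This set is downward closed in the componentwise order. Dickson's lemma \cite{Dickson} states that every subset of $\mathbb N^j$ has finitely many minimal elements. There are finitely many sets $D$, so we can choose $\mu\ge1$ bounding all coordinates of all minimal elements of their complements. Replacing a coordinate $n$ by $\min(n,\mu)$ then never changes membership in any of the sets $D$.

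\smallskip\noindent
\emph{Step 3: the skeleton and its families.}
Put $T=2^k\mu$ and let $N\ge T+2$. The vertices are $s,g,z$ and the members of $A=\{a_1,\dots,a_N\}$. Besides the edges to $z$, we have $s\to a_i$, $a_i\to a_j$ and $a_i\to g$ for all $i,j$. Choose the labels so that $a_i$ satisfies $\alpha_i$ and $\mathsf g$ holds only at $g$.

Let $\mathcal C$ partition $A$ into at most $2^k$ blocks. Call $w\in A^*$ \emph{full} if $|w|\ge T$ and, for every block $C$, at least $\min(|C|,\mu)$ positions of $w$ carry letters from $C$. There is a full word of length exactly $T$, because these minima sum to at most $T$. Define
\[
\Pi_0=\{sw:w\in A^*\},\qquad
\Pi_{\mathcal C}=\Pi_0\cup\{swg:w\text{ is full}\}.
\]

\smallskip\noindent
\emph{Step 4: independence of the partition.}
We claim that membership of a query $Q$ in $\Omega(\Pi_{\mathcal C})$ is the same for all such partitions $\mathcal C$ that make $Q$ saturated.

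Suppose first that $Q$ is $\Next X$ or $\square^{\le n}X$ and that $swg$ answers $Q$. Let $a$ be the first letter of $w$. Then $Q$ is also answered by $sa$ in the next-step case, by $sa^n$ if $n$ is finite, and by $s$ if $n=\infty$. So membership depends only on $\Pi_0$.

Suppose next that $Q$ is $X\Until^{\le n}Y$. An answer whose first vertex in $Y$ differs from $g$ can be replaced by a member of $\Pi_0$. A full word meets every block, so its letters all lie in the saturated set $X$ exactly when $A\subseteq X$. Therefore $Q\in\Omega(\Pi_{\mathcal C})$ if and only if
\begin{equation}\label{eq:until}
Q\in\Omega(\Pi_0)\quad\text{or}\quad
\bigl[\{s\}\cup A\subseteq X,\ \ g\in Y,\ \ n\ge T+1\bigr].
\end{equation}
This condition does not mention $\mathcal C$.

Finally, let $Q=O(X_1,\dots,X_d)$ with $O\in\mathcal O$. Let $f(y)\in\{0,1\}^d$ be the membership vector of $y$, let $B=f(A)$, and put $A_\eta=A\cap f^{-1}(\eta)$. Each $A_\eta$ is a union of blocks. The images under $f$ of the full words are exactly the words over $B$ of length at least $T$ in which each $\eta$ occurs at least
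\[
n_\eta=\sum_{C\in\mathcal C,\ C\subseteq A_\eta}\min(|C|,\mu)
\]
times. Indeed, the occurrences of $\eta$ can be distributed freely among the blocks inside $A_\eta$. Thus some $swg\in\Pi_{\mathcal C}$ answers $Q$ exactly when
\[
(T,(n_\eta)_{\eta\in B})\in D(O,B,f(s),f(g),f(z)).
\]
Now $\min(n_\eta,\mu)=\min(|A_\eta|,\mu)$ is independent of $\mathcal C$. By Step 2, the claim follows.

\smallskip\noindent
\emph{Step 5: the table.}
Put $Q\in\Omega$ if, for some partition $\mathcal C$ into at most $2^k$ blocks, $Q$ is saturated and belongs to $\Omega(\Pi_{\mathcal C})$. By Step 4, $\Omega$ is $k$-realizable.

Since $N-1\ge T+1$, condition \eqref{eq:until} makes the antecedent of $\Lambda_N$ true at $s$. The query of $\neg\alpha_i\Until\mathsf g$ fails \eqref{eq:until}, because $a_i\notin X$ and no member of $\Pi_0$ visits $g$. So $\Lambda_N$ fails at $s$, and Lemma~\ref{lem:pres} applies.
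\end{proof}

\begin{remark}[Local finiteness of values]
Li \cite{Li} distinguishes his global finiteness condition from the weaker one that each state has finitely many outgoing values. The weaker condition does not avoid our bounds. If $r\in V$, give the first edge of every chain in Lemma~\ref{lem:real} the weight $r$. The proof still works: at $s$, a set of paths omitting $sz^\omega$ has possibility at most $r$, and the chains for $w$ give paths of possibility at least $r_n$. Every state now has at most three distinct positive outgoing values. So, when $r\in V$, both theorems hold for calculi that are only required to be sound over such $V$-structures.
\end{remark}

\section{The axiomatization for scales without rational left limits}

\subsection{The axiomatic system}

Now let $V$ be a scale with no rational left limit. Since $1$ is not a left limit, every state of a $V$-structure has an outgoing edge of weight $1$. Moreover, $\Po_\beta(\varphi)$ holds exactly when some single path satisfying $\varphi$ has possibility satisfying $\beta$. For strict bounds this is immediate. For $\ge t$, some interval $(t-\varepsilon,t)$ contains no weight, and hence no path possibility.

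Let $V_\beta$ be the set of members of $V$ satisfying $\beta$, and put $\iota_\beta=\inf V_\beta$. The sets $V_\beta$ are nonempty final segments of $V$, so inclusion orders them linearly. Call $\beta$ \emph{soft} if $\iota_\beta$ does not satisfy $\beta$. In that case $\beta$ is the bound $>\iota_\beta$. For a soft bound, the set of qualifying paths need not be closed under limits, as in the generalized semantics of \cite{Emerson}.

Abbreviate $\Po_\beta(\Next\Phi)$, $\Po_\beta(\Phi\Until^{\le n}\Psi)$ and $\Po_\beta(\square^{\le n}\Phi)$ by $\X_\beta\Phi$, $\U^n_\beta(\Phi,\Psi)$ and $\G^n_\beta\Phi$, again omitting $n=\infty$. The calculus $\mathrm{Ax}_V$ has the following schemes.
\begin{enumerate}
\item[(B1)] A three-letter basis for propositional logic, modus ponens, and replacement of provable equivalents in each argument place of each operator.
\item[(B2)] $\X_\beta\true$, \ $\neg\X_\beta\false$, \ $\X_\beta(\Phi\vee\Psi)\leftrightarrow\X_\beta\Phi\vee\X_\beta\Psi$, \ and $\X_\beta\Phi\to\X_\gamma\Phi$ whenever $V_\beta\subseteq V_\gamma$.
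\item[(B3)] The following unfoldings, where $\infty+1=\infty$:
\begin{align*}
\U^0_\beta(\Phi,\Psi)&\leftrightarrow\Psi,&
\U^{n+1}_\beta(\Phi,\Psi)&\leftrightarrow\Psi\vee(\Phi\wedge\X_\beta\U^n_\beta(\Phi,\Psi)),\\
\G^0_\beta\Phi&\leftrightarrow\Phi,&
\G^{n+1}_\beta\Phi&\leftrightarrow\Phi\wedge\X_\beta\G^n_\beta\Phi.
\end{align*}
\item[(B4)] From $[\Psi\vee(\Phi\wedge\X_\beta\Xi)]\to\Xi$ infer $\U_\beta(\Phi,\Psi)\to\Xi$.
\item[(B5)] From $\Xi\to\Phi\wedge\X_\beta\Xi$ infer $\Xi\to\G_\gamma\Phi$, provided that $\iota_\beta$ satisfies $\gamma$.
\item[(B6)] $[\G_\beta\Phi\wedge\neg\G_\beta\Psi]\to\U_\beta(\G_\beta\Phi,\ \G_\beta\Phi\wedge\neg\Psi)$.
\end{enumerate}

\subsection{Soundness and weak completeness}

\begin{theorem}[Three letters suffice]\label{thm:complete}
If the scale $V$ has no rational left limit, then $\mathrm{Ax}_V$ has width three and is sound and weakly complete over $V$.
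\end{theorem}

\begin{proof}
The width is clear. Schemes (B1)--(B4) are sound because witnesses are single paths and finite witnesses extend along edges of weight $1$. The premise of (B5) produces, from each $\Xi$-state, a path of $\Phi$-states with possibility at least $\iota_\beta$. For (B6), all states on a witness for $\G_\beta\Phi$ satisfy $\G_\beta\Phi$, and one of them must falsify $\Psi$.

For completeness, we construct a model of a consistent formula $\Lambda$. By (B1) and (B3), we may assume that $\Lambda$ has no finite horizons.

\smallskip\noindent
\emph{Step 1: types.}
Let $\Sigma$ consist of the subformulas of $\Lambda$ and of $\X_{\ge1}\true$, together with $\X_\beta\Xi$ for each such subformula $\Xi$ headed by $\U_\beta$ or $\G_\beta$. A \emph{type} is a consistent conjunction that chooses each member of $\Sigma$ or its negation. For a Boolean combination $\Phi$ of members of $\Sigma$, write $\Phi\in\tau$ if $\tau$ propositionally implies $\Phi$. Then $\Phi$ is provably equivalent to the disjunction of the types containing it.

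Write $\tau\to_\beta\tau'$ if $\tau\wedge\X_\beta\tau'$ is consistent. A \emph{demand} of $\tau$ is a formula $\X_\beta\Phi\in\Sigma$ contained in $\tau$. A \emph{witness} for it is a type $\tau'$ with $\tau\to_\beta\tau'$ and $\Phi\in\tau'$. We need four facts.
\begin{enumerate}
\item[(F1)] If $\X_\beta\Phi$ is a demand of $\tau$ and $\Xi$ is the disjunction of its witnesses, then $\vdash\tau\to\X_\beta\Xi$. In particular, a witness exists.
\item[(F2)] If $\tau\to_\beta\tau'$, $\Phi\in\tau'$, $V_\beta\subseteq V_\gamma$ and $\X_\gamma\Phi\in\Sigma$, then $\X_\gamma\Phi\in\tau$.
\item[(F3)] Let $\Phi,\Psi$ be Boolean combinations of members of $\Sigma$. If $\tau\wedge\U_\beta(\Phi,\Psi)$ is consistent, there is a \emph{route} $\tau=\tau_0\to_\beta\cdots\to_\beta\tau_j$ with $\Psi\in\tau_j$ and $\Phi\in\tau_i$ for $i<j$.
\item[(F4)] Let $\G_\gamma\Psi\in\Sigma$, and call a type \emph{pending} if it contains $\Psi\wedge\neg\G_\gamma\Psi$. If $\iota_\beta$ satisfies $\gamma$, the pending types can be ranked so that each of their demands $\X_\delta\Phi$ with $V_\delta\subseteq V_\beta$ has a witness that is not pending or has smaller rank.
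\end{enumerate}
Facts (F1) and (F2) follow by expanding $\Phi$ into types and using (B1) and (B2).

For (F3), let $\Xi$ be the disjunction of the types that have a route. By (B2), every type consistent with $\Psi\vee(\Phi\wedge\X_\beta\Xi)$ has a route. Hence the premise of (B4) is provable, and $\vdash\U_\beta(\Phi,\Psi)\to\Xi$.

For (F4), repeatedly give the next natural number to an unranked pending type that meets the condition. Let $\Xi$ be the disjunction of the pending types left when this stops. Each of them has a demand $\X_\delta\Phi$ with $V_\delta\subseteq V_\beta$ whose witnesses are all left too. By (F1) and (B2), $\vdash\Xi\to\Psi\wedge\X_\beta\Xi$. Then (B5) gives $\vdash\Xi\to\G_\gamma\Psi$. Since pending types are consistent and contain $\neg\G_\gamma\Psi$, none is left.

\smallskip\noindent
\emph{Step 2: the tree.}
A \emph{task} is a partial function choosing witnesses for pairs of a type and a demand. Arrange the empty task and the following finitely many tasks in a cycle.
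\begin{enumerate}
\item[(T1)] For $\Xi=\U_\beta(\Phi,\Psi)\in\Sigma$: at a type containing $\Xi\wedge\neg\Psi$, serve the demand $\X_\beta\Xi$ by the second type on a shortest route from (F3). This is a witness, since all types on a route contain $\Xi$ by (B3) and (F2).
\item[(T2)] For $\G_\beta\Phi,\G_\beta\Psi\in\Sigma$: at a type containing $\G_\beta\Phi\wedge\Psi\wedge\neg\G_\beta\Psi$, serve the demand $\X_\beta\G_\beta\Phi$ by the second type on a shortest route through $\G_\beta\Phi$ to $\G_\beta\Phi\wedge\neg\Psi$. A route exists by (B6) and (F3).
\item[(T3)] For $\G_\gamma\Psi\in\Sigma$ and a bound $\beta$ occurring in $\Sigma$ such that $\iota_\beta$ satisfies $\gamma$: at a pending type, serve all demands covered by (F4) with the witnesses it provides.
\end{enumerate}

Build a tree whose nodes carry a type and a task, starting with a type containing $\Lambda$. Each node has one child for each of its demands. If the node's task is defined for that demand, the child receives the chosen witness and the same task. Otherwise it receives any witness and the next task.

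No branch keeps a task forever, because a route length or a rank would decrease forever. So every infinite branch meets every task infinitely often. Consequently,
\begin{equation}\label{eq:fair}
\text{no task is defined at every step of a tail of an infinite branch,}
\end{equation}
since the branch would otherwise reach that task and keep it.

\smallskip\noindent
\emph{Step 3: the weights.}
For a bound $\beta$ in $\Sigma$, remove from $V_\beta$ all sets $V_\gamma\subsetneq V_\beta$ with $\gamma$ in $\Sigma$. The remainder is a nonempty initial segment of $V_\beta$. Choose in it a sequence $v_\beta(n)$ converging to $\iota_\beta$.

A \emph{$\beta$-edge} is one that serves a demand $\X_\beta\Phi$. It is a \emph{copy} if $\beta$ is soft, the demand has the form $\X_\beta\G_\beta\Xi$, and the preceding edge serves the same demand. A copy receives the weight of the preceding edge. Every other $\beta$-edge at depth $n$ receives $v_\beta(n)$. Thus the weight of a $\beta$-edge satisfies a bound $\gamma$ in $\Sigma$ exactly when $V_\beta\subseteq V_\gamma$.

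Read the atomic labels from the types. Every type has the demand $\X_{\ge1}\true$, so we obtain a $V$-structure.

\smallskip\noindent
\emph{Step 4: truth.}
We show by induction that a formula of $\Sigma$ holds at a node exactly when it belongs to the node's type. Atomic and Boolean cases are immediate. The case $\X_\beta\Phi$ follows from the construction and (F2).

If $\U_\beta(\Phi,\Psi)$ holds, work backwards along a finite witness using (B3) and (F2). Conversely, if it belongs to the type, follow the demand $\X_\beta\U_\beta(\Phi,\Psi)$ as long as $\Psi$ is absent. By \eqref{eq:fair} for (T1), this reaches $\Psi$, with $\Phi$ at all earlier nodes. Continue along edges of weight $1$.

If $\G_\gamma\Psi$ belongs to the type, follow the demand $\X_\gamma\G_\gamma\Psi$ forever. If $\gamma$ is soft, the weights on this path are constant. Otherwise their infimum is at least $\iota_\gamma$, which satisfies $\gamma$. In both cases $\G_\gamma\Psi$ holds.

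Finally, suppose that $\G_\gamma\Psi$ holds but is absent from the type, and take a witnessing path. By the induction hypothesis, (B3) and (F2), all types on it are pending. Among the bounds $\beta$ for which it has infinitely many $\beta$-edges, choose one with $V_\beta$ largest. Then $V_\beta\subseteq V_\gamma$.

If $\iota_\beta$ satisfies $\gamma$, a task (T3) is defined along a tail, contrary to \eqref{eq:fair}. Otherwise $\gamma$ is the bound $>\iota_\beta$. Since $v_\beta(n)\to\iota_\beta$, all but finitely many $\beta$-edges on the path are copies. Each copy is preceded by an edge serving the same demand, so a tail serves a single demand $\X_\beta\G_\beta\Phi$ with $\beta$ soft. Then $\beta$ is also $>\iota_\beta$, that is, $\beta=\gamma$. A task (T2) is now defined along a tail, again contrary to \eqref{eq:fair}.

Hence $\Lambda$ holds at the root.
\end{proof}

\begin{corollary}[Classification of scales]
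For a scale $V$, and calculi as in Definition~\ref{def:calculus}, the following are equivalent.
\begin{enumerate}
\item[(i)] $V$ has no rational left limit.
\item[(ii)] PoCTL has a calculus of width three that is sound and weakly complete over $V$.
\item[(iii)] For some finite $\mathcal O$, a calculus of finite width for $\mathrm{PoCTL}[\mathcal O]$ is sound over $V$ and derives every PoCTL formula valid over $V$.
\end{enumerate}
In particular, PoCTL over all countable PKSs has no sound and weakly complete calculus of finite width.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:complete} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. If (i) fails, Theorem~\ref{thm:extension} refutes (iii). For the last statement take $V=[0,1]$.
\end{proof}

\section{Conclusion}

For PoCTL with bounded operators, the least width of a sound and weakly complete calculus over a scale is either at most three or infinite. It is infinite exactly when the scale approaches a rational number from below. In that case one deadline operator of horizon three forces a number of schematic letters linear in the size of the formula. With all horizons available, no finite set of additional path modalities restores a finite width.

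The lower bounds do not address the unbounded fragment or the fragments with horizons at most two. They also leave room for schemes with an unbounded number of letters, and for rules outside Definition~\ref{def:calculus}: those with infinitely many premises, those with freshness conditions on atoms, and those that preserve validity without preserving truth in each structure.

\end{document}
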